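\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\avg}{avg}

\title{MAML and ANIL Learn Representations\\ from Random Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based meta-learning usually starts from random weights. Yet the known exponential rates for MAML and ANIL in multi-task linear representation learning require an initial representation that is already correlated with the ground truth, and for MAML such a warm start has been thought necessary. We remove this requirement for population task losses. We prove that MAML, ANIL and first-order ANIL recover the ground-truth subspace from every normalized initialization that has no direction exactly orthogonal to it. The tasks may change between iterations and need not be centered. From a random start in dimension $d$, both versions of ANIL reach error $\delta$ in $O(\kappa_*^2\log(d/\delta))$ iterations, where $\kappa_*$ is the condition number of the tasks. The previous bound was $O(\kappa_*^6\log(1/\delta))$ from a warm start, and we show that the new one cannot be improved by any stable choice of constant step sizes. For MAML the number of iterations is polylogarithmic in $d$. If the task covariance is also nondegenerate, MAML converges linearly with step sizes that do not depend on the time horizon.
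\end{abstract}

\section{Introduction}

Model-Agnostic Meta-Learning (MAML) \citep{finn} trains a model so that a few gradient steps adapt it to a new task. \citet{raghu} gave evidence that it succeeds by learning features common to the tasks, and proposed the Almost-No-Inner-Loop algorithm (ANIL), which adapts only the last layer. \citet{collins} confirmed this explanation in the linear setting, where all task regressors lie in an unknown $k$-dimensional subspace of $\R^d$. They proved that both algorithms drive the first layer of a two-layer linear network to that subspace.

Their guarantees are local. For ANIL the initial subspace distance must satisfy $\dist_0^2\le 0.9$, which a random initialization achieves with probability at most $10k/d$. For MAML it must be smaller still, and the step sizes must shrink as the number of iterations grows. On the basis of their analysis and simulations, they concluded that adapting the representation in the inner loop keeps MAML from converging globally. This leaves the following questions:
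\begin{quote}
\emph{Can MAML and ANIL find the representation from scratch? If so, how quickly?}
\end{quote}

\noindent\textbf{Main contributions.}
We answer these questions for the unmodified algorithms, in the infinite-sample setting of Theorems 1 and 2 of \citet{collins}. \emph{MAML, ANIL and first-order ANIL (FO-ANIL) learn the representation whenever $\dist_0<1$.} For ANIL and FO-ANIL we also reduce the dependence on the task condition number from $\kappa_*^6$ to $\kappa_*^2$, and we prove a matching lower bound. For MAML we show that small step sizes can replace the warm start, and that under a covariance condition they can be fixed independently of the horizon. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Result & Initialization & Iterations to error $\delta$\\
\midrule
ANIL & \citet{collins} & $\dist_0^2\le 0.9-\Omega(1)$ & $\kappa_*^6\log(1/\delta)$\\
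FO-ANIL & \citet{collins} & $\dist_0^2\le 0.9-\Omega(1)$ & $\kappa_*^6\log(1/\delta)$ to $\kappa_*^8\log(1/\delta)$\\
ANIL, FO-ANIL & Theorem~\ref{thm:anil} & random & $\kappa_*^2\log(d/\delta)$\\
\midrule
MAML & \citet{collins} & $\dist_0=O(k^{-3/4}\kappa_*^{-3/2})$ & $\mathrm{poly}(k,\kappa_*)\log^2(1/\delta)$\\
MAML & Theorem~\ref{thm:maml}(i) & random & $\mathrm{poly}(k,\kappa_*,\log d)\log^2(1/\delta)$\\
MAML & Theorem~\ref{thm:maml}(ii) & random & $\mathrm{poly}(k,\kappa_*,\log d)\log(1/\delta)$\\
\bottomrule
\end{tabular}
\caption{Iteration complexities, up to constants, with the best step sizes each theorem permits. The range in the second row depends on the task mean. The last row uses Assumption~\ref{as:cov}.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Related work.}
The closest work is \citet{collins}. We take from it the model, the assumptions on the tasks, and the plan of controlling the head, the loss of orthonormality and the energy outside the true subspace in a joint induction. \citet{yuksel} proved that FO-ANIL converges from a small initialization without initial alignment. They allow overparametrization and finitely many samples per task, which we do not treat. Their main theorem is asymptotic, assumes infinitely many tasks with centered and isotropic heads, and does not cover second-order updates. Earlier, \citet{saunshi} analyzed Reptile for a one-dimensional representation. Other guarantees in the linear setting concern methods that fit a separate head for each task \citep{fedrep,thek}, including the recent two-phase method of \citet{ding}, which starts from a random point.

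When the head is zero, FO-ANIL and ANIL reduce to the subspace rules of \citet{oja} and \citet{xu}. Global convergence of Oja's rule in continuous time with a fixed covariance is classical \citep{yan}. Here time is discrete, the covariance changes at every step, and the head moves. Our Lemma~\ref{lem:comp} is a discrete form of a principle from adaptive control, that observability is preserved under output injection \citep{sastry}.

\medskip\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_M^2=x^\top Mx$ for $M\succeq0$. The symbol $\avg$, or a bar, denotes the average over the $n$ tasks in a batch. The notations $O(\cdot)$ and $\lesssim$ hide numerical constants only.

\section{Problem Formulation}

Let $B_*\in\R^{d\times k}$ have orthonormal columns, and let the columns of $B_\perp$ be an orthonormal basis of $\col(B_*)^\perp$. On iteration $t=0,1,\dots$ the learner receives $n$ regression tasks. In task $(t,i)$ the input $x$ has mean zero and identity covariance. Its label is $\langle B_*w_{*,t,i},x\rangle$ plus independent centered noise of variance $\sigma^2$. A model with representation $B\in\R^{d\times k}$ and head $w\in\R^k$ therefore has population loss
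\[
\mathcal L_{t,i}(B,w)=\tfrac12\|Bw-B_*w_{*,t,i}\|^2+\tfrac12\sigma^2 .
\]
The goal is to recover $\col(B_*)$.

\begin{definition}[Principal angle distance]
Let the columns of $\hat B_t$ be an orthonormal basis of $\col(B_t)$. Then $\dist_t=\|B_\perp^\top\hat B_t\|$. We set $\dist_t=1$ if $B_t$ has rank less than $k$.
\end{definition}

\section{Algorithms}

In the inner loop, both algorithms adapt the head to each task with step size $\alpha$:
\[
w_{t,i}=w_t-\alpha\nabla_w\mathcal L_{t,i}(B_t,w_t).
\]
\textbf{MAML} also sets $B_{t,i}=B_t-\alpha\nabla_B\mathcal L_{t,i}(B_t,w_t)$, whereas \textbf{ANIL} keeps $B_{t,i}=B_t$. The outer loop takes a gradient step of size $\beta$ on $\avg\mathcal L_{t,i}(B_{t,i},w_{t,i})$, viewed as a function of $(B_t,w_t)$. The first-order variants FO-MAML and FO-ANIL replace this gradient by $\avg(\nabla\mathcal L_{t,i})(B_{t,i},w_{t,i})$. As in \citet{collins}, we always initialize with
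\begin{equation}\label{eq:init}
w_0=0,\qquad \alpha B_0^\top B_0=I_k .
\end{equation}

\subsection{Role of the Initialization}\label{sec:role}

Split the normalized representation into $P_t=\sqrt\alpha B_*^\top B_t$ and $Q_t=\sqrt\alpha B_\perp^\top B_t$. Let $\Psi_{*,t}=\avg w_{*,t,i}w_{*,t,i}^\top$. If the head is zero, then
\[
Q_{t+1}=Q_t\big(I-\alpha\beta P_t^\top\Psi_{*,t}P_t\big).
\]
Progress thus requires a lower bound on $P_t^\top P_t$. We have
\[
P_t^\top P_t=N_t-\Delta_t,\qquad N_t:=I-Q_t^\top Q_t,\qquad \Delta_t:=I-\alpha B_t^\top B_t .
\]
If $\Delta_t$ were zero, $\|Q_t\|^2$ would obey a logistic recursion, which leaves a neighborhood of $1$ in logarithmic time.

\medskip\noindent\textbf{Technical challenges.}
The algorithms never orthonormalize, so $\Delta_t$ is not zero. At a random start $\lambda_{\min}(N_0)=O(k/d)$. Forcing $\|\Delta_t\|$ below this level by shrinking the step sizes would cost a polynomial in $d$. We instead prove the matrix inequality $\Delta_t\preceq N_t/2$: the error is small in the directions where little has been learned. For MAML there is a second difficulty. Far from the ground truth, the third moments of the tasks push the head on the same time scale on which the representation moves. Small step sizes therefore do not keep the head negligible.

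\section{Main Results}

Our theorems are deterministic and hold for every sequence of batches satisfying the assumptions. The first assumption is that of \citet{collins}.

\begin{assumption}[Task diversity]\label{as:div}
For all $t$, $\mu_*^2I\preceq\Psi_{*,t}\preceq L_*^2I$ with $\mu_*>0$. We write $\kappa_*=L_*/\mu_*$.
\end{assumption}

Throughout, we assume $\dist_0<1$, fix any number
\begin{equation}\label{eq:ell}
\ell\ \ge\ 1+\log\frac1{1-\dist_0^2},\qquad\text{and put}\qquad \tau=\kappa_*^2\ell .
\end{equation}

\begin{thm}[ANIL and FO-ANIL]\label{thm:anil}
There is an absolute constant $c>0$ such that the following holds under Assumption~\ref{as:div} and \eqref{eq:init}. Let $\alpha>0$ be arbitrary, and let
\[
0<\beta\le c\min\Big\{\frac{\alpha}{\tau^2},\ \frac1{\tau^2L_*},\ \frac1{\alpha L_*^2}\Big\}.
\]
Then ANIL and FO-ANIL satisfy, for all $t\ge0$,
\begin{equation}\label{eq:rate}
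\dist_t^2\ \le\ \frac{2\dist_0^2}{1-\dist_0^2}\,\Big(1+\frac{\alpha\beta\mu_*^2}{4}\Big)^{-t}.
\end{equation}
In particular, for $\alpha=\tau^2/L_*$ and $\beta=c/(\tau^2L_*)$, they reach $\dist_t\le\delta$ within $O(\kappa_*^2(\ell+\log(1/\delta)))$ iterations.
\end{thm}

Theorem 1 of \citet{collins} assumes $\dist_0^2\le0.9$, $\alpha=O(1/L_*)$ and $\beta=O(\alpha\kappa_*^{-4})$, with a further restriction for FO-ANIL that depends on the task mean. Up to absolute constants, it is a special case of Theorem~\ref{thm:anil}.

The faster rate uses a large $\alpha$. This does not destabilize the inner loop, because $\alpha\|B_0\|^2=1$ for every $\alpha$. After normalization, the representation has step size $\alpha\beta L_*^2$ and the head has step size $\beta/\alpha$. The theorem shows that the former may be a constant. The next result shows that no choice of step sizes does better without diverging.

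\begin{thm}[Lower bound]\label{thm:lower}
For every $\kappa_*\ge4$ and every value of $\dist_0\in[1/\sqrt2,1)$, there are a fixed batch satisfying Assumption~\ref{as:div}, with $k=2$ and $d=n=4$, and an orthonormal $\hat B_0$ with the following property. For all $\alpha,\beta>0$ and each of the four algorithms, started from $B_0=\hat B_0/\sqrt\alpha$ and $w_0=0$, either $\|B_t\|\to\infty$ or
\[
\frac{\dist_t^2}{1-\dist_t^2}\ \ge\ \frac{\dist_0^2}{1-\dist_0^2}\,e^{-32t/\kappa_*^2}\qquad\text{for all }t .
\]
\end{thm}

We now turn to MAML, whose updates contain higher moments of the heads.

\begin{assumption}[Bounded heads]\label{as:bd}
There is $\Lambda\ge1$ such that $\|w_{*,t,i}\|\le\Lambda L_*$ for all $t,i$.
\end{assumption}

The incoherence assumption of \citet{collins} is the case $\Lambda=O(\sqrt k)$. The next assumption is used only to make the step sizes independent of the horizon. It does not require the task mean to be small.

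\begin{assumption}[Nondegenerate covariance]\label{as:cov}
For all $t$, $\Psi_{*,t}-\bar w_{*,t}\bar w_{*,t}^\top\succeq\mu_*^2I$.
\end{assumption}

\begin{thm}[MAML]\label{thm:maml}
There is an absolute constant $C_0$ such that the following holds under Assumptions~\ref{as:div} and~\ref{as:bd} and \eqref{eq:init}. Let $R=C_0\Lambda^2\tau$ and $0<\beta\le\alpha$.
\begin{enumerate}
\item[(i)] If $\alpha L_*\le\min\{R^{-9},R^{-2}T^{-1/4}\}$, then MAML satisfies \eqref{eq:rate} for all $t\le T$.
\item[(ii)] If Assumption~\ref{as:cov} also holds and $\alpha L_*\le R^{-15}$, then MAML satisfies \eqref{eq:rate} for all $t\ge0$.
\end{enumerate}
\end{thm}

Part (i) removes the warm start from Theorem 2 of \citet{collins}, with the same assumptions on the tasks and the same dependence on $T$. Part (ii) gives exact recovery in the limit at a fixed linear rate. We have not optimized the powers of $R$, and when a warm start is available their theorem allows larger step sizes in terms of $k$ and $\kappa_*$. The simulation in which they found MAML to need a warm start has $\alpha L_*$ of order one, so it is consistent with Theorem~\ref{thm:maml}.

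If every batch has mean zero, FO-MAML keeps $w_t=0$ and coincides with FO-ANIL, so Theorem~\ref{thm:anil} covers it. We claim no upper bound for FO-MAML with other batches.

\subsection{Random initialization}

\begin{cor}\label{cor}
Let $\col(B_0)$ be a uniformly random $k$-dimensional subspace, normalized as in \eqref{eq:init}, and let $p,\delta\in(0,1/2]$. With probability at least $1-p$, \eqref{eq:ell} holds with $\ell=1+\log(8dk^4/p^3)$. On this event, under Assumption~\ref{as:div} and with suitable constant step sizes, ANIL and FO-ANIL reach error $\delta$ in $O(\kappa_*^2\log(d/(p\delta)))$ iterations. If Assumption~\ref{as:bd} also holds, MAML does so in $\mathrm{poly}(\Lambda,\kappa_*,\log(d/p))\log^2(1/\delta)$ iterations. Under Assumption~\ref{as:cov} the last factor improves to $\log(1/\delta)$.
\end{cor}

\section{Proof sketch}

\subsection{Theorem 1 (ANIL and FO-ANIL)}

\textbf{Intuition.}
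Let $\gamma=\alpha\beta L_*^2$. Even with a nonzero head, $Q_{t+1}=Q_t(I-\gamma K_t)$ for a symmetric matrix $K_t$. To see what has been learned about a direction $x$ by time $t$, run it backward: $x_t=x$ and $x_j=(I-\gamma K_j)x_{j+1}$. Then
\[
x^\top N_tx\ \ge\ \gamma\sum_{j<t}\|x_{j+1}\|_{K_j}^2 .
\]
The error $x^\top\Delta_tx$ is also a sum along a backward trajectory. The two trajectories differ, since ANIL damps $\Delta_t$ twice as fast as $Q_t^\top Q_t$. A comparison lemma bounds the second sum by a small multiple of the first, with no loss in $\kappa_*$, $d$ or $t$. This gives $\Delta_t\preceq N_t/2$.

\medskip\noindent\textbf{Inductive structure.}
We maintain four statements: the head is small; $\|\Delta_t\|$ lies below a summable envelope; $\Delta_t\preceq N_t/2$; and each earlier $K_j$ is within a factor of two of its value at a zero head. The first three imply the fourth at the next step, and hence logistic contraction. Contraction sustains the envelope, and the envelope bounds the total movement of the head. Appendix~\ref{app:anil} gives the details.

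\subsection{Theorem 3 (MAML)}

The leading force on the head is bounded by a multiple of $\|Q_t\|^2$, which is summable. The normalized head therefore stays below $R$ for a long time. Although $R$ is large, the head enters $K_t$ only in products with $\Delta_t$ or $\alpha^2L_*^2$. The backward argument shows that these products are small in every direction, relative to $P_t$. For part (ii) we wait until $Q_t$ is negligible. From then on, a weighted sum of $\|w_t\|^2$ and $\|\Delta_t\|_F^2$ decreases whenever the head is large, which confines the iterates for all time. See Appendix~\ref{app:maml}.

\section{Conclusion}

In the linear setting with population losses, MAML, ANIL and FO-ANIL need no prior alignment with the ground-truth representation. For the two ANIL variants the worst-case iteration complexity is now determined up to constants. Open problems include the sharp dependence on $k$ and $\kappa_*$ for MAML, whether Assumption~\ref{as:cov} can be dropped from Theorem~\ref{thm:maml}(ii), and finite-sample versions of these results.

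\begin{thebibliography}{99}\small
\bibitem[Collins et~al.(2021)]{fedrep}
L.~Collins, H.~Hassani, A.~Mokhtari, and S.~Shakkottai. Exploiting shared representations for personalized federated learning. \emph{ICML}, 2021.
\bibitem[Collins et~al.(2022)]{collins}
L.~Collins, A.~Mokhtari, S.~Oh, and S.~Shakkottai. MAML and ANIL provably learn representations. \emph{ICML}, 2022. arXiv:2202.03483.
\bibitem[Ding et~al.(2026)]{ding}
S.~Ding, F.~Du, and C.~Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.
\bibitem[Finn et~al.(2017)]{finn}
C.~Finn, P.~Abbeel, and S.~Levine. Model-agnostic meta-learning for fast adaptation of deep networks. \emph{ICML}, 2017.
\bibitem[Oja(1989)]{oja}
E.~Oja. Neural networks, principal components, and subspaces. \emph{International Journal of Neural Systems}, 1989.
\bibitem[Raghu et~al.(2020)]{raghu}
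A.~Raghu, M.~Raghu, S.~Bengio, and O.~Vinyals. Rapid learning or feature reuse? Towards understanding the effectiveness of MAML. \emph{ICLR}, 2020.
\bibitem[Sastry and Bodson(1989)]{sastry}
S.~Sastry and M.~Bodson. \emph{Adaptive Control: Stability, Convergence, and Robustness}. Prentice Hall, 1989.
\bibitem[Saunshi et~al.(2020)]{saunshi}
N.~Saunshi, Y.~Zhang, M.~Khodak, and S.~Arora. A sample complexity separation between non-convex and convex meta-learning. \emph{ICML}, 2020.
\bibitem[Thekumparampil et~al.(2021)]{thek}
K.~Thekumparampil, P.~Jain, P.~Netrapalli, and S.~Oh. Statistically and computationally efficient linear meta-representation learning. \emph{NeurIPS}, 2021.
\bibitem[Xu(1993)]{xu}
L.~Xu. Least mean square error reconstruction principle for self-organizing neural-nets. \emph{Neural Networks}, 1993.
\bibitem[Yan et~al.(1994)]{yan}
W.-Y.~Yan, U.~Helmke, and J.~B.~Moore. Global analysis of Oja's flow for neural networks. \emph{IEEE Transactions on Neural Networks}, 1994.
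\bibitem[Y\"uksel et~al.(2024)]{yuksel}
O.~K.~Y\"uksel, E.~Boursier, and N.~Flammarion. First-order ANIL provably learns representations despite overparametrization. \emph{ICLR}, 2024. arXiv:2303.01335.
\end{thebibliography}

\appendix

\section{General Lemmas}

We work in normalized variables:
\[
U_t=\sqrt\alpha B_t,\quad u_t=\frac{w_t}{\sqrt\alpha L_*},\quad a_{t,i}=\frac{w_{*,t,i}}{L_*},\quad \gamma=\alpha\beta L_*^2,\quad \eta=\frac\beta\alpha,\quad \mu=\frac1{\kappa_*}.
\]
Set $\eps=\alpha^2L_*^2$ for MAML, so that $\eta\eps=\gamma$, and $\eps=0$ for ANIL and FO-ANIL. Within one iteration we drop the index $t$ and mark the next iterate by $+$. Define
\begin{gather*}
P=B_*^\top U,\quad Q=B_\perp^\top U,\quad q=\|Q\|^2,\quad W=P^\top P,\quad N=I-Q^\top Q,\\
\Delta=I-U^\top U=N-W,\quad D=I-UU^\top,\quad \Psi=\avg a_ia_i^\top,\quad \Phi=P^\top\Psi P .
\end{gather*}
Then $\mu^2W\preceq\Phi\preceq W$, $U^\top D=\Delta U^\top$, $q_0=\dist_0^2$, and $\avg|a_i^\top y|\le\|y\|$ for every $y$. For each task define
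\begin{gather*}
r_i=B_*a_i-Uu,\qquad z_i=U^\top r_i,\qquad v_i=u+z_i=P^\top a_i+\Delta u,\\
s_i=\eps u^\top v_i,\qquad M_i=\Delta-s_iI,\qquad e_i=(D-s_iI)r_i,\qquad \xi_i=e_i^\top r_i .
\end{gather*}

\begin{lemma}[Updates]\label{lem:upd}
We have $U^+=U+\gamma G$ and $Q^+=Q(I-\gamma K)$, where $K$ is symmetric. For FO-ANIL,
\[
G=\avg e_iv_i^\top,\qquad u^+=u+\eta\Delta\bar z,\qquad K=\avg v_iv_i^\top .
\]
For ANIL and MAML,
\begin{align*}
G&=\avg[e_iz_i^\top+r_iz_i^\top M_i]+gu^\top,& g&=\avg[(D-s_iI)e_i+\eps\xi_i(r_i-Uu)],\\
K&=\avg(v_i-s_iu)(v_i-s_iu)^\top+uh^\top+hu^\top,& h&=\avg[M_iz_i+\eps\xi_iu],\\
u^+&=u+\eta\avg[M_i^2z_i+\eps\xi_i(v_i+\Delta u)].
\end{align*}
\end{lemma}

\begin{proof}
The adapted parameters are $(U+\eps r_iu^\top,v_i)$, and their residual is
$B_*a_i-(U+\eps r_iu^\top)v_i=e_i$. The outer step on $\frac12\avg\|e_i\|^2$ has size $\gamma$ in $U$ and $\eta$ in $u$. Since $U^\top e_i=M_iz_i$, the first-order formulas for $G$ and $u^+$ follow.

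For the exact algorithms, write $s_i=\eps(\|u\|^2+r_i^\top Uu)$ and take differentials:
\begin{align*}
\mathrm ds_i&=\eps\big(2u^\top\mathrm du+(r_i-Uu)^\top\mathrm d(Uu)\big),\\
-e_i^\top\mathrm de_i&=e_i^\top(\mathrm dU)z_i+r_i^\top(\mathrm dU)M_iz_i+\xi_i\,\mathrm ds_i+e_i^\top(D-s_iI)\,\mathrm d(Uu).
\end{align*}
The coefficient of $\mathrm dU$ in the average is $G$. That of $\mathrm du$ is $f+2\eps\bar\xi u$, where
\begin{equation}\label{eq:f}
f:=U^\top g=\avg[M_i^2z_i+\eps\xi_i(z_i-u+\Delta u)].
\end{equation}
This gives $u^+$. Finally, $B_\perp^\top r_i=-Qu$ and $B_\perp^\top e_i=-Q(v_i-s_iu)$, and hence
\[
B_\perp^\top g=-Q\avg[(1-s_i)(v_i-s_iu)+M_iz_i+2\eps\xi_iu].
\]
Using $z_i+(1-s_i)u=v_i-s_iu$, we obtain $B_\perp^\top G=-QK$ in each case.
\end{proof}

The two blocks of $DB_*$ are $I-PP^\top$ and $-QP^\top$. As $P$ is square, $\|I-PP^\top\|=\|I-W\|\le q+\|\Delta\|$. Thus, when $q\le1$ and $\|\Delta\|\le1/4$,
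\begin{equation}\label{eq:DB}
\|DB_*\|\lesssim\sqrt q+\|\Delta\|,\qquad \|D\|\le1,\qquad \|U\|^2\le5/4 .
\end{equation}

Call iteration $t$ \emph{good} if
\[
\|\Delta_t\|\le\tfrac14,\qquad N_t\preceq2W_t,\qquad \tfrac12\Phi_t\preceq K_t\preceq2\Phi_t .
\]
Assume $\gamma\le1/4$, so that $0\preceq\gamma K_t\preceq I$ on good iterations. Put
\[
\rho=\gamma\mu^2/4,\qquad T_0=\lceil16\tau/\gamma\rceil,\qquad \omega_t=(1+\rho)^{-\max\{t-T_0,0\}}.
\]
Then $\gamma T_0\le17\tau$ and $\gamma\sum_{t\ge0}\omega_t\le\gamma(T_0+1+1/\rho)\lesssim\tau$.

\begin{lemma}[Logistic contraction]\label{lem:log}
Suppose that iterations $0,\dots,t-1$ are good. Then $q_t\le\dots\le q_0<1$ and
\[
\frac{q_t}{1-q_t}\le(1+\rho)^{-t}\frac{q_0}{1-q_0},\qquad q_t\le\omega_t .
\]
If also $\|\Delta_t\|\le1/4$, then \eqref{eq:rate} holds at time $t$, and $W_t\succeq I/2$ provided $t\ge T_0$.
\end{lemma}

\begin{proof}
On a good iteration, $(I-\gamma K)^2\preceq I-\gamma K\preceq I-\rho N$. Therefore
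\[
Q^+(Q^+)^\top\preceq QQ^\top-\rho\,QQ^\top(I-QQ^\top).
\]
The map $x\mapsto x-\rho x(1-x)$ increases on $[0,1]$, so $q^+\le q-\rho q(1-q)$. It follows that
\[
\frac{q^+}{1-q^+}\le\frac q{1-q}\Big(1-\frac\rho{1+\rho q}\Big)\le\frac1{1+\rho}\cdot\frac q{1-q}.
\]
Since $(1+\rho)^{T_0}\ge e^{\rho T_0/2}\ge e^{2\ell}$ and $q_0/(1-q_0)\le e^{\ell-1}$, we get $q_t\le\omega_t/4$ for $t\ge T_0$. The last claims follow from $\dist_t^2=\|Q_t(I-\Delta_t)^{-1/2}\|^2\le\frac43q_t$ and $W_t=N_t-\Delta_t$.
\end{proof}

\begin{lemma}[Backward trajectories]\label{lem:back}
Suppose that iterations $0,\dots,t-1$ are good. Let $x_t=x$ and $x_j=(I-\gamma K_j)x_{j+1}$. Then
\begin{equation}\label{eq:back}
\gamma\sum_{j<t}\|x_{j+1}\|_{K_j}^2\le\|x\|_{N_t}^2 .
\end{equation}
If $t\le T_0$, then moreover
\begin{equation}\label{eq:back2}
\gamma\sum_{j<t}\|P_jx_{j+1}\|^2\lesssim\tau\|x\|_{N_t}^2,\quad
\max_{j\le t}\|x-x_j\|^2\lesssim\tau\|x\|_{N_t}^2,\quad
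\gamma\sum_{j<t}\|P_jx\|^2\lesssim\tau^2\|x\|_{N_t}^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $Q_tx=Q_0x_0$, so $\|x\|_{N_t}^2\ge\|x\|^2-\|x_0\|^2$. Summing $\|x_{j+1}\|^2-\|x_j\|^2\ge\gamma\|x_{j+1}\|_{K_j}^2$ proves \eqref{eq:back}. The first bound in \eqref{eq:back2} follows from $W_j\preceq2\kappa_*^2K_j$. For the second, use $\|x-x_j\|\le\gamma\sum_{l<t}\|K_lx_{l+1}\|$, then $\|K_l\|\le5/2$, the Cauchy--Schwarz inequality and $\gamma t\le17\tau$. The third follows from the first two, because $\|P_jx\|\lesssim\|P_jx_{j+1}\|+\|x-x_{j+1}\|$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comp}
Let $0\preceq J_j\preceq I$ and $0\preceq J'_j\preceq2J_j$ for $j<t$. Let $x_t=y_t=x$, $x_j=(I-J_j')x_{j+1}$ and $y_j=(I-J_j)y_{j+1}$. With $S=\sum_{j<t}\|x_{j+1}\|_{J_j}^2$,
\[
\max_{j\le t}\|y_j-x_j\|^2\le S,\qquad \sum_{j<t}\|y_{j+1}\|_{J_j}^2\le4S .
\]
Moreover, if $\Delta_0=0$ and $\Delta_{j+1}=(I-J_j)\Delta_j(I-J_j)+H_j$, then
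\begin{equation}\label{eq:unroll}
x^\top\Delta_tx=\sum_{j<t}y_{j+1}^\top H_jy_{j+1}.
\end{equation}
\end{lemma}

\begin{proof}
Since $-J_j\preceq J_j-J_j'\preceq J_j$, we can write $J_j-J_j'=J_j^{1/2}ZJ_j^{1/2}$ with $\|Z\|\le1$. Let $d_j=y_j-x_j$, $\zeta=J_j^{1/2}d_{j+1}$ and $\zeta'=ZJ_j^{1/2}x_{j+1}$. Then $d_j=d_{j+1}-J_j^{1/2}(\zeta+\zeta')$, so
\[
\|d_j\|^2\le\|d_{j+1}\|^2-2\zeta^\top(\zeta+\zeta')+\|\zeta+\zeta'\|^2
\le\|d_{j+1}\|^2-\|d_{j+1}\|_{J_j}^2+\|x_{j+1}\|_{J_j}^2 .
\]
Summing from $d_t=0$ gives $\|d_j\|^2\le S$ and $\sum_j\|d_{j+1}\|_{J_j}^2\le S$. These imply both inequalities. Identity \eqref{eq:unroll} follows by telescoping $y_j^\top\Delta_jy_j$.
\end{proof}

\section{ANIL and FO-ANIL}\label{app:anil}

We prove Theorem~\ref{thm:anil}. Let $\chi=1$ for ANIL and $\chi=0$ for FO-ANIL. The step sizes satisfy
\begin{equation}\label{eq:steps}
\gamma\le c,\qquad \eta\le c\tau^{-2},\qquad \eta\gamma\le c^2\tau^{-4}.
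\end{equation}
Let $\nu=c_0/\tau$ and $b_t=C_1\gamma\,2^{\min\{t/T_0,1\}}\omega_t$. We choose first the numerical constant $C_1$ large, then $c_0$ small, and then $c$ small. In particular $\nu\le1$ and $b_t\le1/4$. Hidden constants never depend on $c_0$ or $c$, and they depend on $C_1$ only in Lemma~\ref{lem:a1}. The inductive hypotheses are:
\begin{enumerate}
\item $A_1(t)$: $\|u_t\|\le\nu$, and $\chi|u_t^\top x|\le\nu\|P_tx\|$ for all $x$.
\item $A_2(t)$: $\|\Delta_t\|\le b_t$.
\item $A_3(t)$: $\Delta_t\preceq N_t/2$.
\item $A_4(t)$: iterations $0,\dots,t-1$ are good.
\end{enumerate}
They hold at $t=0$, and by Lemma~\ref{lem:log} they imply \eqref{eq:rate}. We assume that they hold up to time $t$ and prove them at time $t+1$ in the next four lemmas.

By $A_3(t)$ and $N\succ0$, we have $N\preceq2W$ and $-W\preceq\Delta\preceq W$. Hence $\Delta=P^\top ZP$ with $\|Z\|\le1$, which gives
\begin{equation}\label{eq:Dx}
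\|\Delta x\|\lesssim\|Px\| .
\end{equation}
For $\eps=0$, Lemma~\ref{lem:upd} reads $G=\avg e_iv_i^\top+\chi(\avg r_iz_i^\top\Delta-U\Delta\bar zu^\top)$. Substituting $e_i=DB_*a_i-U\Delta u$ yields $G=G^\circ+E$, where
\begin{align}
G^\circ&=DB_*\Psi P+\chi B_*\Psi P\Delta,\label{eq:G0}\\
E&=DB_*\bar au^\top\Delta-U\Delta u(P^\top\bar a+\Delta u)^\top
-\chi\big[B_*\bar au^\top(I-\Delta)\Delta+Uu\bar z^\top\Delta+U\Delta\bar zu^\top\big].\notag
\end{align}
Here $\|\bar a\|\le1$ and $\|\bar z\|\lesssim1$. Every term of $E$ contains both $u$ and $\Delta$. In $x^\top U^\top Ex$, after using $U^\top D=\Delta U^\top$ and $U^\top U=I-\Delta$, each copy of $x$ appears as $Px$, as $\Delta x$, or (only when $\chi=1$) as $u^\top x$. So $A_1(t)$ and \eqref{eq:Dx} give
\begin{equation}\label{eq:E}
\|E\|\lesssim\nu\|\Delta\|,\qquad |x^\top U^\top Ex|\lesssim\nu\|Px\|^2 .
\end{equation}
Let $J=(1+\chi)\gamma\Phi$, so that $\|J\|\le5\gamma/2$. Since $U^\top G^\circ=\Delta\Phi+\chi\Phi\Delta$,
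\begin{equation}\label{eq:Danil}
\Delta^+=\Delta-J\Delta-\Delta J-\gamma(U^\top E+E^\top U)-\gamma^2G^\top G .
\end{equation}

\begin{lemma}[ANIL $A_4(t+1)$]
Iteration $t$ is good.
\end{lemma}

\begin{proof}
Only the bound on $K$ remains. By Lemma~\ref{lem:upd},
\[
x^\top(K-\Phi)x=2(\bar a^\top Px)(u^\top\Delta x)+(u^\top\Delta x)^2+2\chi(u^\top x)(\bar z^\top\Delta x).
\]
Its absolute value is $\lesssim\nu\|Px\|^2\le c_0\|x\|_\Phi^2$, which suffices for small $c_0$.
\end{proof}

\begin{lemma}[ANIL $A_2(t+1)$]
We have $\|\Delta_{t+1}\|\le b_{t+1}$.
\end{lemma}

\begin{proof}
Write $b=b_t$ and $\Delta^\circ=\Delta-J\Delta-\Delta J-\gamma^2(G^\circ)^\top G^\circ$. By \eqref{eq:E} and \eqref{eq:Danil}, $\|\Delta^+-\Delta^\circ\|\lesssim\gamma\nu b$.

Fix $\varsigma\in\{-1,1\}$ and let $Y=bI-\varsigma\Delta$, so that $0\preceq Y\preceq2bI$. Expanding gives
\begin{equation}\label{eq:barrier}
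x^\top(bI-\varsigma\Delta^\circ)x=\|(I-J)x\|_Y^2-\|Jx\|_Y^2+2b\|x\|_J^2+\varsigma\gamma^2\|G^\circ x\|^2 .
\end{equation}
We have $\|Jx\|_Y^2\lesssim\gamma b\|x\|_J^2$. From $\varsigma\Delta x=bx-Y(I-J)x-YJx$ we get
\[
\|\Delta x\|_J\le3b\|x\|_J+\sqrt{2b}\,\|(I-J)x\|_Y .
\]
Together with \eqref{eq:DB}, \eqref{eq:G0} and $\Psi^2\preceq\Psi$, this gives
\[
\gamma^2\|G^\circ x\|^2\lesssim\gamma(q+b^2)\|x\|_J^2+\gamma\|\Delta x\|_J^2
\lesssim\gamma(q+b)\|x\|_J^2+\gamma\|(I-J)x\|_Y^2 .
\]
By Lemma~\ref{lem:log}, $\gamma q\le b/C_1$. For large $C_1$ and small $c$, the right side of \eqref{eq:barrier} is therefore at least $b\|x\|_J^2$. This holds for both signs, so
\[
\|\Delta^+\|\le b\big(1-\lambda_{\min}(J)+O(\gamma\nu)\big).
\]
If $t<T_0$, this is at most $2^{1/T_0}b=b_{t+1}$, because $\gamma\nu T_0\le17c_0$. If $t\ge T_0$, then $W\succeq I/2$, so $J\succeq2\rho I$, while $\gamma\nu\le4c_0\rho$. The bound is then at most $(1-\rho)b\le b_{t+1}$.
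\end{proof}

\begin{lemma}[ANIL $A_3(t+1)$]
We have $\Delta_{t+1}\preceq N_{t+1}/2$.
\end{lemma}

\begin{proof}
For $j\le t$, \eqref{eq:Danil} says that $\Delta_{j+1}=(I-J_j)\Delta_j(I-J_j)+H_j$, where
\[
H_j=-J_j\Delta_jJ_j-\gamma(U_j^\top E_j+E_j^\top U_j)-\gamma^2G_j^\top G_j\ \preceq\ O(\gamma+c_0)J_j .
\]
Here we dropped the last term and used \eqref{eq:E} with $\gamma\nu W_j\preceq c_0J_j$. Iterations $0,\dots,t$ are good, so $\gamma K_j\preceq2J_j$ and $J_j\preceq4\gamma K_j$. Apply Lemma~\ref{lem:comp} at time $t+1$ with $J_j'=\gamma K_j$, and then \eqref{eq:back}:
\[
x^\top\Delta_{t+1}x\le O(\gamma+c_0)\sum_{j\le t}\|y_{j+1}\|_{J_j}^2\le O(\gamma+c_0)\cdot16\|x\|_{N_{t+1}}^2\le\tfrac12\|x\|_{N_{t+1}}^2 .\qedhere
\]
\end{proof}

\begin{lemma}[ANIL $A_1(t+1)$]\label{lem:a1}
We have $\|u_{t+1}\|\le\nu$ and $\chi|u_{t+1}^\top x|\le\nu\|P_{t+1}x\|$ for all $x$.
\end{lemma}

\begin{proof}
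By Lemma~\ref{lem:upd}, $u_{t+1}=\eta\sum_{j\le t}\Delta_j^{1+\chi}\bar z_j$. Thus $\|u_{t+1}\|\lesssim\eta\sum_jb_j\lesssim\eta\tau\le c/\tau$. So $\|u_{t+1}\|\le\nu/2$ for small $c$. If $t+1\ge T_0$, the second claim follows from $W_{t+1}\succeq I/2$.

Otherwise let $\chi=1$, and take the trajectory of Lemma~\ref{lem:back} with $x_{t+1}=x$. Since $\|\Delta_j\|\lesssim\gamma$, \eqref{eq:Dx} gives
\[
|x^\top\Delta_j^2\bar z_j|\lesssim\gamma\|P_jx_{j+1}\|+\gamma^2\|x-x_{j+1}\| .
\]
Sum over $j$, using the Cauchy--Schwarz inequality, \eqref{eq:back2} and \eqref{eq:steps}:
\[
|u_{t+1}^\top x|\lesssim(\eta\tau+\eta\gamma\tau^{3/2})\|x\|_{N_{t+1}}\lesssim(c/\tau)\|x\|_{N_{t+1}} .
\]
By $A_3(t+1)$, $\|x\|_{N_{t+1}}\le\sqrt2\|P_{t+1}x\|$. The claim follows for small $c$.
\end{proof}

This completes the induction and the proof of Theorem~\ref{thm:anil}.

\section{MAML}\label{app:maml}

We prove Theorem~\ref{thm:maml}. Hidden constants do not depend on $C_0$, which we take large. The condition $\beta\le\alpha$ means $\gamma\le\eps$. Note that $\Lambda^2$, $\kappa_*^2$ and $\tau$ are all at most $R/C_0$. Also $k\le R$, because $k\mu^2\le\operatorname{tr}\Psi\le\Lambda^2$.

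In this section let $J=2\gamma\avg z_iz_i^\top$. By Lemma~\ref{lem:upd} and \eqref{eq:f},
\begin{align}
\Delta^+&=\Delta-2\gamma\avg[M_iz_iz_i^\top+z_iz_i^\top M_i]+\Gamma=(I-J)\Delta(I-J)+H,\label{eq:Dmaml}\\
\Gamma&:=-\gamma(fu^\top+uf^\top)-\gamma^2G^\top G,\qquad H:=-J\Delta J+4\gamma\avg s_iz_iz_i^\top+\Gamma .\notag
\end{align}

\begin{lemma}[One step]\label{lem:one}
Let $X\ge R$ and $\gamma\le\eps\le X^{-10}$. Suppose that $\|u\|\le X$, $\|\Delta\|\le\eps X^3$ and $q\le1$. Then $\|v_i\|\le3\Lambda$, $|s_i|\le3\eps X\Lambda\le\eps X^2$, $\|M_i\|\le2\eps X^3$, $\|J\|\le1/4$ and $\|r_i\|,\|z_i\|\lesssim X$. Moreover,
\begin{gather*}
\|e_i\|,\|g\|\lesssim\Lambda\sqrt q+\eps X^4,\qquad |\xi_i-z_i^\top M_iz_i|\lesssim\Lambda^2q+\eps^2X^8,\qquad |\xi_i|\lesssim\Lambda^2q+\eps X^5,\\
\|u^+-u\|\lesssim\gamma(\Lambda^2q+\eps X^7),\qquad \|\Gamma\|\lesssim\gamma(\eps X^2\Lambda^2q+\eps^2X^8).
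\end{gather*}
Finally, for every $b\ge\max\{\|\Delta\|,12\eps X\Lambda\}$,
\begin{equation}\label{eq:bar2}
\|\Delta^+\|\le b(1-\lambda_{\min}(J))+\|\Gamma\| .
\end{equation}
\end{lemma}

\begin{proof}
The first group of bounds follows from the definitions. By \eqref{eq:DB}, $Dr_i=DB_*a_i-U\Delta u$ has norm $\lesssim\Lambda\sqrt q+\eps X^4$. So does $e_i=Dr_i-s_ir_i$. The identities $D=U\Delta U^\top+D^2$ and $\|r_i\|^2=\|z_i\|^2+r_i^\top Dr_i$ give
\[
\xi_i=z_i^\top M_iz_i+(1-s_i)\|Dr_i\|^2-s_iz_i^\top\Delta z_i .
\]
This proves both bounds on $\xi_i$, and then the bound on $g$. Next,
\begin{equation}\label{eq:du}
u^+-u=\gamma\avg\big[\eps^{-1}M_i^2z_i+\xi_i(P^\top a_i+2\Delta u)\big],
\end{equation}
and $\|\avg\xi_ia_i\|\le\max_i|\xi_i|$, which bounds $\|u^+-u\|$. Substitution also gives
\[
\|f\|\lesssim\eps X\Lambda^2q+\eps^2X^7,\qquad \|G\|\lesssim X\Lambda\sqrt q+\eps X^5 .
\]
With $\gamma\le\eps$, these bound $\|\Gamma\|$. Finally, $|s_i|\le b/4$ and $J\preceq I/4$, so \eqref{eq:Dmaml} yields
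\[
\pm(\Delta^+-\Gamma)\preceq b(I-J)^2+bJ^2+\tfrac b2J\preceq b(I-J).\qedhere
\]
\end{proof}

\subsection{Finite horizon}\label{app:fin}

Assume $\eps\le R^{-18}$ and let $T_1=\lfloor R^{-7}/(\eps\gamma)\rfloor$. We show that the following hold for all $t\le T_1$:
\begin{enumerate}
\item $A_1(t)$: $\|u_t\|\le R$ and $\|\Delta_t\|\le\eps R^3$.
\item $A_2(t)$: $|u_t^\top x|\le R^2\|P_tx\|$ and $|x^\top\Delta_tx|\le R^{-4}\|P_tx\|^2$ for all $x$.
\item $A_3(t)$: iterations $0,\dots,t-1$ are good.
\end{enumerate}
By Lemma~\ref{lem:log} this proves part (i), since there $\eps\gamma T\le\eps^2T\le R^{-8}$. The hypotheses hold at $t=0$. Assume that they hold up to a time $t<T_1$. Then Lemma~\ref{lem:one} applies with $X=R$ on iterations $0,\dots,t$.

\begin{lemma}[MAML $A_3(t+1)$]\label{lem:dir}
Iteration $t$ is good. On each iteration up to $t$, and for all $x$,
\begin{equation}\label{eq:dir}
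|x^\top(u^+-u)|\lesssim\gamma\Lambda^2\|Px\|,\qquad \|x\|_J^2\lesssim\gamma R^4\|Px\|^2,\qquad |x^\top Hx|\lesssim\gamma\eps R^6\|Px\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By $A_2$, we have $0\prec N=W+\Delta\preceq2W$. So $P$ is invertible, and we may scale $x$ to have $\|Px\|=1$. As in \eqref{eq:Dx}, $\|\Delta x\|\lesssim R^{-4}$. We obtain in turn
\begin{align*}
|x^\top z_i|&=|a_i^\top Px-u^\top x+u^\top\Delta x|\lesssim R^2,\\
|x^\top M_iz_i|&\le\|\Delta x\|\|z_i\|+|s_i||x^\top z_i|\lesssim R^{-3},\\
|x^\top M_i^2z_i|&\le\|\Delta x\|\|M_iz_i\|+|s_i||x^\top M_iz_i|\lesssim\eps .
\end{align*}
Since $|\xi_i|\lesssim\Lambda^2$, the first two bounds in \eqref{eq:dir} follow from \eqref{eq:du} and the definition of $J$. Also $|x^\top f|\lesssim\eps R^3$ and $\|Gx\|\lesssim R^3$, so $|x^\top\Gamma x|\lesssim\gamma\eps R^6$. The other two terms of $H$ contribute at most
\[
\big(\|\Delta\|\|J\|+2\max_i|s_i|\big)\|x\|_J^2\lesssim\gamma\eps R^6,
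\]
because $\|J\|\lesssim\gamma R^2$. This proves \eqref{eq:dir}.

Finally, $x^\top(v_i-s_iu)=a_i^\top Px+O(R^{-3})$ and $|x^\top h|\lesssim R^{-3}$. Hence
\[
|x^\top(K-\Phi)x|\lesssim R^{-1}\le\mu^2/C_0\le\|x\|_\Phi^2/C_0 ,
\]
and the iteration is good.
\end{proof}

\begin{lemma}[MAML $A_1(t+1)$]
We have $\|u_{t+1}\|\le R$ and $\|\Delta_{t+1}\|\le\eps R^3$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:log} gives $\gamma\sum_{j\le t}q_j\lesssim\tau$, and $\eps\gamma(t+1)\le R^{-7}$. Summing the increments in Lemma~\ref{lem:one} yields $\|u_{t+1}\|\lesssim\Lambda^2\tau+1\lesssim R/C_0$. By \eqref{eq:bar2}, $\|\Delta_{j+1}\|\le\max\{\|\Delta_j\|,12\eps R\Lambda\}+\|\Gamma_j\|$. Therefore
\[
\|\Delta_{t+1}\|\le12\eps R\Lambda+\sum_{j\le t}\|\Gamma_j\|\lesssim\eps R\Lambda+\eps R^2\Lambda^2\tau+\eps R\lesssim\eps R^3/C_0 .\qedhere
\]
\end{proof}

\begin{lemma}[MAML $A_2(t+1)$]
For all $x$, we have $|u_{t+1}^\top x|\le R^2\|P_{t+1}x\|$ and $|x^\top\Delta_{t+1}x|\le R^{-4}\|P_{t+1}x\|^2$.
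\end{lemma}

\begin{proof}
If $t+1\ge T_0$, then $W_{t+1}\succeq I/2$, and both claims follow from $A_1(t+1)$. Otherwise scale $x$ so that $\|x\|_{N_{t+1}}=1$. By \eqref{eq:back2}, $\gamma\sum_{j\le t}\|P_jx\|^2\lesssim\tau^2$.

Apply Lemma~\ref{lem:comp} at time $t+1$ with $J_j'=0$. By \eqref{eq:dir},
\[
\max_j\|y_j-x\|^2\le\sum_{j\le t}\|x\|_{J_j}^2\lesssim R^4\tau^2 .
\]
Then \eqref{eq:unroll} and \eqref{eq:dir} give
\[
|x^\top\Delta_{t+1}x|\lesssim\eps R^6\gamma\sum_{j\le t}\|P_jy_{j+1}\|^2\lesssim\eps R^6(\tau^2+R^4\tau^3)\lesssim\eps R^{13}\le R^{-5}.
\]
Thus $\pm\Delta_{t+1}\preceq\frac12R^{-4}N_{t+1}$. In particular $N_{t+1}\preceq2W_{t+1}$, and the second claim follows. For the first, \eqref{eq:dir} and the Cauchy--Schwarz inequality give
\[
|u_{t+1}^\top x|\lesssim\Lambda^2\gamma\sum_{j\le t}\|P_jx\|\lesssim\Lambda^2\tau^{3/2}\le R^2/C_0 ,
\]
while $\|P_{t+1}x\|\ge1/\sqrt2$.
\end{proof}

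This completes the proof of Theorem~\ref{thm:maml}(i).

\subsection{Infinite horizon}

Now let Assumption~\ref{as:cov} hold and $\eps\le R^{-30}$. Section~\ref{app:fin} covers all $t\le T_1$. Since $\rho T_1\ge R^{-7}/(8\kappa_*^2\eps)\ge2\eps^{-1/2}$, Lemma~\ref{lem:log} gives
\[
q_{T_1}\le\exp(\ell-\eps^{-1/2})\le\eps^2 .
\]
Set $X=R^3$, so that $\eps\le X^{-10}$. Let $b=12\eps X\Lambda\le\eps X^2$ and
\[
V_t=\frac12\|u_t\|^2+\frac1{8\eps}\|\Delta_t\|_F^2 .
\]
When $\|\Delta_t\|\le b$, the second term is at most $k\eps X^4\le1$. The next lemma and Lemma~\ref{lem:log} prove part (ii).

\begin{lemma}[Confinement]
For all $t\ge T_1$, we have $\|\Delta_t\|\le b$ and $V_t\le X^2/2$, and iterations $0,\dots,t-1$ are good.
\end{lemma}

\begin{proof}
The case $t=T_1$ follows from $A_1(T_1)$ and $A_3(T_1)$. Assume the claim at time $t$. Then $\|u\|\le X$, $q\le\eps^2$ and $W\succeq I/2\succeq N/2$, and Lemma~\ref{lem:one} applies.

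\emph{The iteration is good.} Both $v_i-s_iu-P^\top a_i$ and $h$ have norm $\lesssim\eps X^4$. So $\|K-\Phi\|\lesssim\eps X^5\le X^{-5}$, whereas $\Phi\succeq\mu^2I/2$.

\emph{The bound on $\Delta$ persists.} The vectors $z_i$ differ from $P^\top a_i$ by a common shift. Assumption~\ref{as:cov} therefore gives $J\succeq2\gamma\mu^2W\succeq\gamma\mu^2I$. Since $b\mu^2\ge\eps$, \eqref{eq:bar2} yields
\[
\|\Delta^+\|\le b-\gamma\eps+O(\gamma\eps^2X^8)\le b .
\]

\emph{The bound on $V$ persists.} We have $\|u^+-u\|\lesssim\gamma\eps X^7$ and $\|\Delta^+-\Delta\|\lesssim\gamma\eps X^5$. If $\|u\|<X/2$, then $V^+\le\frac12(X/2+1)^2+1\le X^2/2$.

Suppose that $\|u\|\ge X/2$. Lemmas~\ref{lem:upd} and~\ref{lem:one}, the identity $u^\top v_i=s_i/\eps$, and \eqref{eq:Dmaml} give
\begin{align*}
u^\top(u^+-u)&=\frac\gamma\eps\avg\big[u^\top M_i^2z_i+s_iz_i^\top M_iz_i\big]+O(\gamma\eps^2X^{10}),\\
\frac1{4\eps}\operatorname{tr}\big(\Delta(\Delta^+-\Delta)\big)&=-\frac\gamma\eps\avg z_i^\top\Delta M_iz_i+O(\gamma\eps^2X^{12}).
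\end{align*}
In the second line we used $k\le X$. The terms of $V^+-V$ that are quadratic in the increments are also $O(\gamma\eps^2X^{12})$, because $\gamma\le\eps$. Adding, and using $\Delta-s_iI=M_i$, we get
\[
V^+-V=\frac\gamma\eps\avg\big[\langle M_iu,M_iz_i\rangle-\|M_iz_i\|^2\big]+O(\gamma\eps^2X^{12}).
\]
Since $z_i=v_i-u$, the bracket equals
\[
-2\|M_iu\|^2+3\langle M_iu,M_iv_i\rangle-\|M_iv_i\|^2\ \le\ -\|M_iu\|^2+\tfrac54\|M_iv_i\|^2 .
\]
Here $\|M_iv_i\|\lesssim b\Lambda\lesssim\eps X\Lambda^2$. Also $s_i-\bar s=\eps(a_i-\bar a)^\top Pu$, so Assumption~\ref{as:cov} gives
\[
\avg\|M_iu\|^2\ge\|u\|^2\avg(s_i-\bar s)^2\ge\tfrac12\eps^2\mu^2\|u\|^4\ge\eps^2\mu^2X^4/32 .
\]
Consequently
\[
V^+-V\le\gamma\eps\big[-\mu^2X^4/32+O(X^2\Lambda^4+\eps X^{12})\big]\le0,
\]
because $\mu^2X^4\ge R^{11}$, $X^2\Lambda^4\le R^8$ and $\eps X^{12}\le R^6$.
\end{proof}

\section{Lower Bound and Random Initialization}

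\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $B_*$ consist of the first two coordinate vectors of $\R^4$. Take the four heads $(\pm\sqrt2L_*,0)$ and $(0,\pm\sqrt2\mu_*)$, so that $\Psi_{*,t}=\operatorname{diag}(L_*^2,\mu_*^2)$. Let the columns of $\hat B_0$ be
\[
\tfrac1{\sqrt2}(1,0,1,0)^\top\qquad\text{and}\qquad\big(0,(1-\dist_0^2)^{1/2},0,\dist_0\big)^\top .
\]
At $u=0$, a step of FO-MAML equals a step of FO-ANIL. In Lemma~\ref{lem:upd}, each task's contribution to $u^+$ is then odd in $a_i$. So $u_t=0$ for all $t$ and all four algorithms. Hence $G=G^\circ$ as in \eqref{eq:G0}, with $\chi=1$ for the exact algorithms and $\chi=0$ for the first-order ones.

The matrices $P_t$ and $Q_t$ stay diagonal. Corresponding diagonal entries $(x,y)$ evolve by
\[
x^+=x\big[1+\lambda(1-x^2)+\chi\lambda(1-x^2-y^2)\big],\qquad y^+=y(1-\lambda x^2),
\]
where $\lambda=\gamma$ in the first column and $\lambda=\gamma/\kappa_*^2$ in the second.

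Suppose $\gamma\ge4$. In the first column, one step gives $x=(1+\gamma/2)/\sqrt2>2$. Whenever $|x|\ge2$, the bracket is at most $1-3\gamma\le-11$. So $\|B_t\|\to\infty$.

Suppose $\gamma<4$. In the second column $\lambda<4/\kappa_*^2\le1/4$. For $(x,y)\in(0,1]^2$,
\[
(1-\lambda)x\le x^+\le x\big(1+2\lambda(1-x^2)\big)\le1,\qquad (1-\lambda)y\le y^+\le y ,
\]
where we used that $x(1+2\lambda(1-x^2))$ increases on $[0,1]$. So $(0,1]^2$ is invariant. Each step multiplies $y/x$ by at least $(1-\lambda)/(1+2\lambda)\ge e^{-4\lambda}\ge e^{-16/\kappa_*^2}$. Since $\dist_t^2\ge y_t^2/(x_t^2+y_t^2)$, with equality at $t=0$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Realize $\col(B_0)$ as the span of a standard Gaussian matrix $Z\in\R^{d\times k}$. Then
\[
1-\dist_0^2=\sigma_{\min}^2(B_*^\top\hat B_0)\ge\sigma_{\min}^2(B_*^\top Z)/\|Z\|_F^2 .
\]
The distance from a column of the $k\times k$ Gaussian matrix $B_*^\top Z$ to the span of the others is distributed as $|\mathcal N(0,1)|$. With probability at least $1-p/2$, all $k$ distances exceed $p/(2k)$. Every unit vector has a coordinate of size at least $k^{-1/2}$, so in that case $\sigma_{\min}^2(B_*^\top Z)\ge p^2/(4k^3)$. By Markov's inequality, $\|Z\|_F^2\le2dk/p$ with probability at least $1-p/2$. Together these give $1-\dist_0^2\ge p^3/(8dk^4)$.

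By \eqref{eq:rate}, the error is at most $\delta$ once $\alpha\beta\mu_*^2T$ exceeds a constant multiple of $m:=\ell+\log(1/\delta)$. For ANIL and FO-ANIL, use the step sizes in Theorem~\ref{thm:anil}. For MAML, take $\beta=\alpha$ with the largest $\alpha$ that Theorem~\ref{thm:maml} permits. Then $T=O(R^{18}\kappa_*^2m+R^8\kappa_*^4m^2)$ suffices in part (i), and $T=O(R^{30}\kappa_*^2m)$ suffices in part (ii).
\end{proof}

\end{document}
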